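# The Sharp Trade-off between Rate and Normal Approximation for a Nonparametric Threshold with a Shrinking Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies pointwise inference on the threshold function in the regression model of Lee and Wang, with spatially mixing data and a shrinking threshold effect $\delta_0$. Suppose the threshold has known Hölder smoothness $\nu$ in $d$ variables and $N=n\|\delta_0\|^2\to\infty$, so that the minimax error is $\rho_n=N^{-\nu/(\nu+d)}$. For every $\lambda$ between a constant and a bound that diverges with $n$, we construct an estimator with standard error of order $\lambda\rho_n$ whose $t$-ratio is within $C\lambda^{-1-2\nu/d}$ of the standard normal law, uniformly over the Hölder ball. We prove that this order cannot be improved by any estimator, standard error or reference law, even with independent Gaussian data. In that model, uniform limit laws therefore exist exactly at the rates slower than the minimax rate. For a twice continuously differentiable threshold of one variable, our rate can be arbitrarily close to $N^{2/3}$, against $N^{1/2}$ in the published limit theorem.

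Keywords: threshold, nonparametric, random field, Berry–Esseen bound, minimax.
JEL Classifications: C12, C14, C21, C24.

## 1 Introduction

This paper asks how fast a nonparametric threshold can be estimated if the estimator must also have a usable limiting distribution. The model is that of Lee and Wang (2018, 2023),

$$y_i=x_i'\beta_0+x_i'\delta_0\,\mathbf 1[q_i\le\gamma_0(s_i)]+u_i, \tag{1}$$

where $\gamma_0(\cdot)$ is unknown, the $n$ observations form a mixing random field, and $\delta_0$ shrinks with $n$. The effective sample size is $N=n\|\delta_0\|^2$. It is of order $n^{1-2\epsilon}$ under their specification $\delta_0\propto n^{-\epsilon}$.

Theorem 1 of Lee and Wang (2018) treats local constant least squares with bandwidth $b_n$, scalar $s_i$ and twice continuously differentiable $\gamma_0$. It states that $Nb_n$ times the error at a point converges to a multiple of $\arg\max_r(W(r)-|r|/2)$, with $W$ a two-sided Brownian motion, as in Hansen (2000). That draft allows $Nb_n^3\to0$. The published version (Lee and Wang, 2023) corrects the range. The stated law is obtained when $Nb_n^2\to0$, the slope of $\gamma_0$ changes the limit when $Nb_n^2$ tends to a positive constant, and the best rate is $N^{1/2}$. The minimax rate for this smoothness is $N^{2/3}$.

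This paper makes three contributions. Let $s_i\in\mathbb R^d$, let $\gamma_0$ have known Hölder smoothness $\nu>0$, and put $\rho_n=N^{-\nu/(\nu+d)}$.

First, we construct an estimator with standard error of order $\lambda\rho_n$ whose $t$-ratio is standard normal up to an error $C\lambda^{-1-2\nu/d}$, uniformly over the Hölder ball. The user chooses $\lambda$, subject to an upper limit that diverges when $\delta_0\to0$ and $N\to\infty$. A slowly diverging $\lambda$ gives a centered normal limit at a rate arbitrarily close to the minimax rate. The estimator does not require knowledge of $\epsilon$. Besides regularity of the design, we need only polynomial mixing and slightly more than two moments of $\|x_i\|^2$ and $\|x_iu_i\|$.

Second, the exponent $1+2\nu/d$ is optimal. With independent Gaussian data, no $t$-ratio with a standard error of this size is uniformly closer, in order, to any fixed law. In particular, no uniform limit theorem holds at the minimax rate itself.

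Third, ordinary undersmoothing cannot reach this exponent. In the same Gaussian model, a procedure confined to one window of radius $b_n$, with the usual standard error of order $1/(Nb_n^d)$, has error at least of order $\lambda^{-1-\nu/d}$. For $d=1$ and $\nu=2$, the comparison is $\lambda^{-3}$ against our $\lambda^{-5}$.

Several earlier results are related. Minimax rates for boundaries with a fixed jump are due to Korostelev and Tsybakov (1993). To estimate areas, they also correct a pilot boundary linearly on a second subsample, and we borrow that idea. Our correction uses a bandwidth that widens with the distance from the pilot, which gives the sharp bound without logarithmic factors. Bengs, Eulert and Holzmann (2019) obtain normal limits and confidence bands for a jump curve in an image. For parametric boundaries, see Yu and Fan (2021) on least squares, and Seo and Linton (2007) and Mukherjee et al. (2020) on normal limits through smoothing.

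Among lower bounds, Pfanzagl (1999) rules out uniform centered normal limits at optimal rates slower than root-$n$. Here the optimal rate exceeds $\sqrt N$ when $\nu>d$. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the trade-off between bias and variance. The latter also treat a support boundary, and they use many orthogonal alternatives, as we do. Our bound concerns the distribution of the $t$-ratio and allows arbitrary random standard errors.

Section 2 defines the estimator and gives the assumptions. Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Nonparametric Threshold Regression

We observe (1), with $x_i\in\mathbb R^p$ and $\delta_0\ne0$, at $n$ sites $i\in\Lambda_n\subset\mathbb R^2$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Distinct sites satisfy $|i-j|\ge1$. The target is $\gamma_0(s)$ at a given point $s$.

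The threshold takes values in a known interval $\Gamma=[\underline\gamma,\bar\gamma]$ of positive length. Put

$$\mathcal S=\{s':|s'-s|\le1\},\qquad \mathcal R=[\underline\gamma-1,\bar\gamma+1]\times\mathcal S .$$

The margins equal to one are only a choice of units. Let $k=\lceil\nu\rceil-1$ and $\nu'=\min\{\nu,1\}$. For a function on a cube, $\|\cdot\|_\nu$ is the maximum of the supremum norms of its derivatives of order at most $k$ and the $(\nu-k)$-Hölder constants of those of order $k$. Let $\mathcal G$ be the set of measurable $\gamma:\mathbb R^d\to\Gamma$ with $\|\gamma\|_\nu\le L$ on $\mathcal S$.

Fix $\Lambda^1,\Lambda^2\subset\Lambda_n$, each with at least $\lfloor n/8\rfloor$ sites, at distance at least $\sqrt n/2$ from each other. Such sets exist when $n\ge24$. To see this, take the $\lfloor n/8\rfloor$ lowest and highest sites in each coordinate, and let $G_1,G_2$ be the two gaps between opposite groups. At least $n/2$ sites lie in a $G_1\times G_2$ rectangle, so $(G_1+1)(G_2+1)\ge n/2$, and the larger gap is at least $\sqrt n/2$.

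We estimate $\gamma_0(s)$ in three steps.

**Step 1 (scores).** On $\Lambda^1$, regress $y_i$ on $x_i$ over $\{q_i>\bar\gamma\}$ to obtain $\hat\beta$, and over $\{q_i\le\underline\gamma\}$ to obtain $\hat\beta+\hat\delta$. Let $b$ be the largest integer power of two with $n\|\hat\delta\|^2b^{\nu+d}\le1$. Define

$$\hat\psi_i=\hat\delta'x_i\,(y_i-x_i'\hat\beta-x_i'\hat\delta/2),\qquad t_i=(s_i-s)/b,\qquad \tilde q_i=q_i/b^\nu .$$

At the true coefficients, the score has positive mean below the threshold and negative mean above it.

**Step 2 (pilot).** Let $\Pi$ be the space of polynomials in $t\in\mathbb R^d$ of degree at most $k$. Fix $\dim\Pi$ nodes $t^l\in(-1,1)^d$ whose values determine a member of $\Pi$, and put $\|\pi\|_*=\max_l|\pi(t^l)|$. Fix cubes $I_l\subset[-1,1]^d$ centered at the nodes, so small that

$$|\pi(t)-\pi(t^l)|\le\|\pi\|_*/8\qquad(t\in I_l,\ \pi\in\Pi). \tag{2}$$

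Let $J$ be the largest integer with $2^Jb^\nu\le b^{\nu'/3}$. Start from the constant $\pi\in2^J\mathbb Z\cap b^{-\nu}\Gamma$ that maximizes $\sum_{\Lambda^1}\hat\psi_i\mathbf 1[|t_i|\le1,\ \tilde q_i\le\pi]$.

For $\tau=2^J,2^{J-1},\dots,1$ in turn, perform the following update four times. Simultaneously for all $l$, raise $\pi(t^l)$ by $\tau$ if

$$\sum_{i\in\Lambda^1}\hat\psi_i\,\mathbf 1\big[t_i\in I_l,\ |\tilde q_i-\pi(t_i)|\le\tau\big]>0, \tag{3}$$

and lower it by $\tau$ otherwise. Call the final polynomial $\tilde\pi$.

**Step 3 (correction).** Let $K$ be an infinitely differentiable kernel supported in $[-1,1]^d$, with integral one and vanishing moments of degrees $1,\dots,k$. Choose $\lambda\ge2^d$ and set

$$h=\lambda^{-2/d},\qquad h_v=h(1+v^2),\qquad w(v,t)=h_v^{-d}K(t/h_v)\,\mathbf 1[h_v\le1]. \tag{4}$$

Put $v_i=\tilde q_i-\tilde\pi(t_i)$, $w_i=w(v_i,t_i)$ and

$$\hat\mu=2^{-d-1}\sum_{i\in\Lambda^2}(\hat\delta'x_i)^2\,\mathbf 1[|v_i|\le1,\ |t_i|\le1].$$

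The estimator and its standard error are

$$\hat\gamma(s)=b^\nu\Big(\tilde\pi(0)+\frac1{\hat\mu}\sum_{i\in\Lambda^2}w_i\hat\psi_i\Big),\qquad \hat\sigma=\frac{b^\nu}{\hat\mu}\Big(\sum_{i\in\Lambda^2}w_i^2\hat\psi_i^2\Big)^{1/2}. \tag{5}$$

Ties are broken by a fixed rule. If a step is undefined or $\hat\sigma=0$, set $\hat\gamma(s)=\underline\gamma$ and $\hat\sigma=1$.

To state the conditions, let $\xi_i=(x_i,q_i,s_i,u_i)$, $Z_i=\|x_i\|^2+\|x_iu_i\|$ and $c_0=\delta_0/\|\delta_0\|$. Let $D$ and $V$ be the conditional means of $x_ix_i'$ and $x_ix_i'u_i^2$ given $(q_i,s_i)$. The mixing coefficient is

$$\alpha(m)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ i\in\Lambda_n,\ A\in\sigma(\xi_i),\ B\in\sigma(\xi_j:|j-i|\ge m)\big\}.$$

**Assumption A** For constants $C_0<\infty$, $\varphi>0$ and $\kappa>4(2+\varphi)/\varphi$:

(i) The $\xi_i$ are identically distributed, and $\alpha(m)\le C_0m^{-\kappa}$.

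(ii) $E[x_iu_i|q_i,s_i]=0$ and $E[Z_i^{2+\varphi}]\le C_0$. On $\mathcal R$, also $E[Z_i^{2+\varphi}|q_i,s_i]\le C_0$.

(iii) On $\mathcal R$, $(q_i,s_i)$ has a density $f\le C_0$. For $i\ne j$, $(q_i,s_i,q_j,s_j)$ has a density bounded by $C_0$ on $\mathcal R^2$.

(iv) On $\mathcal R$, both $g=c_0'Dc_0f$ and $c_0'Vc_0f$ are at least $1/C_0$. The modulus of continuity of $g$ on $\mathcal R$ is bounded by a fixed function $\omega$ with $\omega(0+)=0$.

(v) The eigenvalues of $E[x_ix_i'\mathbf 1[q_i\le\underline\gamma]]$ and $E[x_ix_i'\mathbf 1[q_i>\bar\gamma]]$ are at least $1/C_0$.

(vi) $\gamma_0\in\mathcal G$.

The mixing and moment conditions are weaker than those of Lee and Wang (2023), who assume exponential mixing and more than four moments of $Z_i$. We do not need $V$ to be continuous, so the error variance may jump at the threshold. The bound on pair densities and versions of the positivity and rank conditions also appear in their paper. Our conditions are not implied by those of the 2018 draft, which restricts only pairwise mixing and does not bound pair densities.

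## 3 Asymptotic Results

Define

$$\eta_n=\|\delta_0\|+N^{-1}+\omega\big(N^{-\nu'/(\nu+d)}\big).$$

This tends to zero whenever $\delta_0\to0$ and $N\to\infty$. The first theorem bounds the error of the normal approximation.

**Theorem 1** *Under Assumption A, there are $C<\infty$ and $c_*>0$ such that, whenever $2^d\le\lambda\le\eta_n^{-c_*}$,*

$$\sup_{z\in\mathbb R}\left|P\left(\frac{\hat\gamma(s)-\gamma_0(s)}{\hat\sigma}\le z\right)-\Phi(z)\right|\le C\lambda^{-1-2\nu/d}$$

*and*

$$P\big(\lambda\rho_n/C\le\hat\sigma\le C\lambda\rho_n\big)\ge1-C\lambda^{-1-2\nu/d}.$$

*The constants depend only on $p,d,\nu,L,\Gamma,C_0,\varphi,\kappa$, the kernel, and the nodes and cubes of Step 2. In particular, if $\lambda\to\infty$ within this range, the $t$-ratio converges to $\mathcal N(0,1)$ uniformly over the models satisfying Assumption A.*

Thus $\hat\gamma(s)\pm1.96\,\hat\sigma$ is a confidence interval with coverage error $O(\lambda^{-1-2\nu/d})$. Suppose $\delta_0\propto n^{-\epsilon}$ and $g$ is Hölder continuous. Then $\eta_n$ is bounded by a negative power of $n$, so $\lambda=\log\log n$ is eventually admissible for every $\epsilon\in(0,1/2)$. For $d=1$ and $\nu=2$, the normal limit then holds at the rate $n^{2(1-2\epsilon)/3}/\log\log n$, compared with $n^{(1-2\epsilon)/2}$ in Lee and Wang (2023). For $\nu>2$, the rate also exceeds every rate stated in the 2018 draft.

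A normal limit alone could be produced by adding enough artificial noise to a minimax estimator. What distinguishes procedures is how much precision they give up for a given accuracy of approximation. We show next that (5) gives up the least possible, in order.

**Assumption B** Assumption A holds with independent $\xi_i$, $\|x_i\|\le C_0$, $\|\delta_0\|\le C_0$ and $N\ge1$. The error $u_i$ is standard normal and independent of $(x_i,q_i,s_i)$. A function $\gamma_*\in\mathcal G$ is fixed, with $\|\gamma_*\|_\nu<L$ and $\gamma_*(\mathcal S)\subset(\underline\gamma,\bar\gamma)$.

Write $P_\gamma$ for the law of the data when the threshold is $\gamma$. A *procedure* is a pair of statistics $(\check\gamma,\check\sigma)$ with $\check\sigma>0$. It may be randomized, and it may use $\beta_0$, $\delta_0$ and the law of the design. Its approximation error is

$$\Delta(\check\gamma,\check\sigma)=\inf_F\ \sup_{\gamma\in\mathcal G}\ \sup_z\left|P_\gamma\left(\frac{\check\gamma-\gamma(s)}{\check\sigma}\le z\right)-F(z)\right|,$$

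where $F$ ranges over all distribution functions.

**Theorem 2** *Under Assumption B, for each $z_0\ge1$ there is $c>0$, not depending on $n$, $\delta_0$ or $\lambda$, with the following property. Let $\lambda\ge1$, and let a procedure satisfy*

$$P_{\gamma_*}\big(|\check\gamma-\gamma_*(s)|\le z_0\check\sigma,\ \ \check\sigma\le\lambda\rho_n\big)\ge1/2. \tag{6}$$

*(a) Then*

$$\Delta(\check\gamma,\check\sigma)\ge\frac c\lambda\left(\frac1{\lambda^2}+\frac{\|\delta_0\|}\lambda\right)^{\nu/d}\ge c\lambda^{-1-2\nu/d}.$$

*(b) Suppose also that the procedure uses $y_i$ only when $|s_i-s|\le b_n$, where $b_n$ is nonrandom and $\lambda\rho_n\le\min\{1,\ z_0/(Nb_n^d)\}$. Then $\Delta(\check\gamma,\check\sigma)\ge c\lambda^{-1-\nu/d}$.*

Condition (6) says only that, at one threshold, the standard error is at most $\lambda\rho_n$ and the $t$-ratio is bounded with probability one half. The term $\|\delta_0\|/\lambda$ shows that Theorem 1 needs both a shrinking effect and some upper limit on $\lambda$: its exponent is unattainable when $\lambda\|\delta_0\|\to\infty$.

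Part (b) covers local polynomial least squares of any degree, with a compactly supported kernel and the normalization $Nb_n^d$. The gap between the two exponents has a simple explanation. On a window of radius $hb$, both methods have bias of order $\rho_nh^\nu$. A fit confined to that window has standard deviation of order $\rho_nh^{-d}$. The correction (5) has standard deviation of order $\rho_nh^{-d/2}$, because the wider pilot window has already located the threshold to within $O_p(\rho_n)$.

Combining the two theorems gives the following.

**Corollary 1** *Let Assumption B hold.*

*(a) Fix $z_0\ge1$. For a large constant $C$ and all $C\le\lambda\le\eta_n^{-c_*}$, the infimum of $\Delta$ over procedures satisfying (6) lies between two positive constant multiples of $\lambda^{-1-2\nu/d}$.*

*(b) Let $\delta_0\to0$, $N\to\infty$ and $\sigma_n>0$. There exist procedures with $\check\sigma=O_p(\sigma_n)$ whose $t$-ratios converge in Kolmogorov distance to a single law, both uniformly over $\mathcal G$, if and only if $\sigma_n/\rho_n\to\infty$.*

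The proofs also confirm that $\rho_n$ is the minimax error in probability. The pilot attains it by Lemma A.3. Conversely, the proof of Theorem 2(a) exhibits two thresholds that differ by a constant multiple of $\rho_n$ at $s$ and have $\chi^2$-divergence at most $1/16$.

## 4 Concluding Remarks

For a shrinking effect and known smoothness, we have determined which rates allow a uniform pointwise limit law in model (1). We have also found the best order of the approximation error for $\lambda$ up to $\eta_n^{-c_*}$. The lower bound concerns a law common to the Hölder ball. It does not exclude limits at the minimax rate that depend on $\gamma_0$ or that hold only for individual functions.

We have not optimized $c_*$ or the constants lost by splitting the sample, and we have not studied numerical performance. For a fixed effect, Theorem 2(a) gives the lower bound $c\lambda^{-1-\nu/d}$. We leave open whether a normal approximation can attain it.

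## A Appendix

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $\mathbf 1_i(A)=\mathbf 1[(q_i,s_i)\in A]$, $r=2+\varphi$ and $\vartheta=1-2/r$.

Until the end of the proof of Theorem 1, Assumption A holds and $\eta_n$ is below a small constant. This loses nothing, because $2^d\le\eta_n^{-c_*}$ and $c_*$ is chosen last.

We use two standard inequalities. Davydov's (1968) inequality gives $|Cov(U,U')|\le C\alpha^\vartheta\|U\|_r\|U'\|_r$ when the $\sigma$-algebras of $U$ and $U'$ have mixing coefficient $\alpha$. Here $\|\cdot\|_r$ is the $L^r$ norm, and $Cov(U,U')=E[UU']-EU\,EU'$ also for complex variables. Esseen's inequality (Feller, 1971, Section XVI.3) states that a distribution function $F$ with characteristic function $\hat F$ satisfies, for every $T>0$,

$$\sup_z|F(z)-\Phi(z)|\le C\int_{-T}^T\frac{|\hat F(\theta)-e^{-\theta^2/2}|}{|\theta|}\,d\theta+\frac CT .$$

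The first lemma uses a telescoping argument in the manner of Dedecker (1998) and El Machkouri (2011).

**Lemma A.1** *Let $A\subset\mathcal R$ have volume at most $a$, where $1/n\le a\le1$. Let $X_i$ be a fixed real function of $\xi_i$ with $|X_i|\le Z_i\mathbf 1_i(A)$. Put $S=\sum_{i\in\Lambda}X_i$, where $\Lambda$ is $\Lambda^1$ or $\Lambda^2$.*

*(i) $Var[S]\le Cna$.*

*(ii) Suppose $\varsigma^2=\sum_{i\in\Lambda}Var[X_i]\ge na/M^2$ with $M\ge1$. Let $\mathcal E$ be the sure event or, if $\Lambda=\Lambda^2$, any event determined by the observations in $\Lambda^1$. Then*

$$\sup_z\big|P(\mathcal E,\ S-ES\le\varsigma z)-P(\mathcal E)\Phi(z)\big|\le CM^3\big(a+(na)^{-1}\big)^c .$$

**Proof of Lemma A.1** We have $E|X_j|^{r'}\le Ca$ for $1\le r'\le r$. For $j\ne l$, Hölder's inequality and the bound on pair densities give

$$E|X_jX_l|+E|X_j|\,E|X_l|\le Ca^{1-\vartheta}a^{2\vartheta}.$$

Fix $\vartheta'\in(2/\kappa,\vartheta/2)$. Let $U$ be a function of $\xi_j$ with $|U|\le|X_j|$. Let $U'$ depend only on sites at distance at least $m$ from $j$, with $|U'|\le|X_l|$. The last display and Davydov's inequality give

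$$|Cov(U,U')|\le Ca^{1-\vartheta}\min\{a^2,\alpha(m)\}^\vartheta\le Ca^{1+\vartheta-2\vartheta'}m^{-\kappa\vartheta'}. \tag{A.1}$$

Put $m_{jl}=\min\{|j-l|,\sqrt n/2\}$. At most $Cm^2$ sites lie within distance $m\ge1$ of $j$, and $\kappa\vartheta'>2$. Hence $\sum_{l\ne j}m_{jl}^{-\kappa\vartheta'}\le C$, which proves (i).

For (ii), order $\Lambda$ arbitrarily and put $Y_j=\exp(\mathrm i\theta X_j/\varsigma)$. Removing one factor at a time gives

$$\Big|E\Big[\mathbf 1_{\mathcal E}\prod_jY_j\Big]-P(\mathcal E)\prod_jEY_j\Big|\le\sum_j\Big|Cov\Big(Y_j-1,\ \mathbf 1_{\mathcal E}\prod_{l<j}Y_l\Big)\Big| . \tag{A.2}$$

For fixed $j$, list the sites $l<j$ by decreasing distance from $j$. Then

$$\mathbf 1_{\mathcal E}\prod_{l<j}Y_l=\mathbf 1_{\mathcal E}+\sum_{l<j}(Y_l-1)W_{jl},$$

where $W_{jl}$ is the product of $\mathbf 1_{\mathcal E}$ and the factors listed before $l$. The $l$th summand depends only on sites at distance at least $m_{jl}$ from $j$, and its modulus is at most $|\theta X_l|/\varsigma$. So (A.1) applies to it after rescaling. Since $\kappa\vartheta>4$, Davydov's inequality also gives $|Cov(Y_j-1,\mathbf 1_{\mathcal E})|\le C|\theta|\varsigma^{-1}n^{-2}$. Therefore (A.2) is at most

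$$C\theta^2M^2a^{\vartheta-2\vartheta'}+C|\theta|M/n .$$

Let $r'=\min\{r,3\}$. Compare each centered summand with a normal variable of the same variance, using a second-order Taylor expansion. This gives

$$\Big|e^{-\mathrm i\theta ES/\varsigma}\prod_jEY_j-e^{-\theta^2/2}\Big|\le C|\theta|^{r'}M^3(na)^{1-r'/2}.$$

The sum of the two bounds is at most $CM^3\varepsilon(|\theta|+|\theta|^3)$, where $\varepsilon=(a+(na)^{-1})^{c}$. Apply Esseen's inequality to the conditional law given $\mathcal E$ with $T=\varepsilon^{-1/4}$, and multiply by $P(\mathcal E)$. ■

Define the infeasible score

$$\psi_i=\delta_0'x_iu_i+(\delta_0'x_i)^2\big(\mathbf 1[q_i\le\gamma_0(s_i)]-1/2\big).$$

Since $\|\delta_0\|$ is small, $|\psi_i|\le\|\delta_0\|Z_i$. By Assumption A-(ii) to (iv), on $\mathcal R$,

$$E[\psi_i|q_i,s_i]\,f=\|\delta_0\|^2g\cdot\big(\mathbf 1[q_i\le\gamma_0(s_i)]-1/2\big),\qquad E[\psi_i^2|q_i,s_i]\,f\asymp\|\delta_0\|^2 . \tag{A.3}$$

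Let $\zeta=N^{-1/4}$ and $\mathcal E_0=\{\|\hat\beta-\beta_0\|+\|\hat\delta-\delta_0\|\le\zeta\|\delta_0\|\}$. On $\mathcal E_0$, the bandwidth $b$ takes one of at most two nonrandom values, each with $Nb^{\nu+d}\asymp1$.

**Lemma A.2** *We have $P(\mathcal E_0^c)\le CN^{-1/2}$. On $\mathcal E_0$, $|\hat\psi_i-\psi_i|\le C\zeta\|\delta_0\|Z_i$. If $A,a,\Lambda$ are as in Lemma A.1 and $\phi$ is a nonrandom function with $|\phi|\le\mathbf 1_A$, then*

$$E\Big[\mathbf 1_{\mathcal E_0}\Big|\sum_{i\in\Lambda}\phi(q_i,s_i)(\hat\psi_i-\psi_i)\Big|\Big]\le C\zeta\big(\sqrt{Na}+Na\big). \tag{A.4}$$

**Proof of Lemma A.2** Each regression in Step 1 uses a single regime. By Davydov's inequality, the averages of $x_ix_i'$ and $x_iu_i$, multiplied by the indicator of the relevant region, have variance at most $C/n$. The latter average has mean zero. Assumption A-(v) and Chebyshev's inequality give $P(\mathcal E_0^c)\le C/n+C/(N\zeta^2)$.

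Substituting (1) in $\hat\psi_i$ shows that, on $\mathcal E_0$,

$$\big|\hat\psi_i-\psi_i-(\hat\delta-\delta_0)'x_iu_i\big|\le C\zeta\|\delta_0\|^2Z_i .$$

This gives the second claim. For (A.4), apply Lemma A.1(i) to each coordinate of the mean-zero sum $\sum\phi(q_i,s_i)x_iu_i$, and use $E[Z_i\mathbf 1_i(A)]\le Ca$ for the remainder. ■

Write $\gamma_b(t)=b^{-\nu}\gamma_0(s+bt)$ on $[-1,1]^d$, and put $R=\max\{1,\|\gamma_b-\tilde\pi\|_\nu\}$.

**Lemma A.3** *For all $x\ge1$, $P(\mathcal E_0,\ R>x)\le Ce^{-cx}+C\eta_n^c$.*

**Proof of Lemma A.3** By a union bound, we may fix one of the possible values of $b$. Let $\pi_0$ be the Taylor polynomial of degree $k$ of $\gamma_b$ at zero. Then $\|\gamma_b-\pi_0\|_\nu\le C_1$ for a constant $C_1\ge1$.

Call $A\subset\mathcal R$ *pure* if it lies in one regime. A pure set *misleads* unless $\sum_{\Lambda^1}\hat\psi_i\mathbf 1_i(A)$ is strictly positive when $A$ is below the threshold, or strictly negative when it is above.

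Let $A$ be nonrandom and pure, with volume of order $\tau\in[1,2^J]$ in the coordinates $(\tilde q,t)$. Its original volume is $a\asymp\tau/N$, so $a\le Cb^d$ and $(na)^{-1}\le C\|\delta_0\|^2$. By (A.3), the mean of $\sum_{\Lambda^1}\psi_i\mathbf 1_i(A)$ has the correct sign and size at least $c\tau$. The variances of the summands add up to order $\tau$.

Apply both parts of Lemma A.1 to $X_i=\psi_i\mathbf 1_i(A)/\|\delta_0\|$, using Chebyshev's inequality with part (i). Together with (A.4) and Markov's inequality, this gives

$$P(\mathcal E_0,\ A\text{ misleads})\le C\zeta+C\min\{\tau^{-1},\ e^{-c\tau}+\eta_n^c\}. \tag{A.5}$$

*The starting value.* Let $\tau=2^J\asymp b^{\nu'/3-\nu}$. Consecutive grid points bound at most $Cb^{-\nu'/3}\le CN^{1/6}$ cells $(j\tau,(j+1)\tau]\times[-1,1]^d$. By (A.5), the probability that $\mathcal E_0$ holds and some pure cell misleads is at most

$$CN^{-1/12}+Cb^{\nu/3}\le C\eta_n^c.$$

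Suppose none misleads. Since $b$ is small, $|\gamma_b(t)-\gamma_b(0)|\le Cb^{\nu'-\nu}\le\tau$ and $C_1\le\tau$. The criterion increases strictly across pure cells below the threshold and decreases strictly across those above. Its maximizer $\pi$ is therefore within $2\tau$ of $\gamma_b(0)$, and $\|\pi-\pi_0\|_*\le4\tau$.

*One level.* Let $\tau\ge C_1$. At this level the node values of $\pi$ lie in $\tau\mathbb Z$. At most $17^{\dim\Pi}$ such polynomials satisfy $\|\pi-\pi_0\|_*\le8\tau$. Their strips in (3) form a nonrandom family of bounded size. These strips lie in $\mathcal R$, because $\tau b^\nu\le b^{\nu'/3}$. Call the level *good* if no pure strip in this family misleads.

Suppose the level is good and $\|\pi-\pi_0\|_*\le m\tau$ with $5\le m\le8$. Put $e_l=\pi_0(t^l)-\pi(t^l)$. By (2), $|\gamma_b-\pi-e_l|\le2\tau$ on $I_l$. If $|e_l|>3\tau$, the $l$th strip is pure, and the update reduces $|e_l|$ by $\tau$. Otherwise the updated $|e_l|$ is at most $4\tau$. In both cases it is at most $(m-1)\tau$. Four updates thus reduce the bound from $8\tau$ to $4\tau=8(\tau/2)$, as the next level requires.

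*All levels.* Let $\tau_0\ge C_1$ be a power of two. Suppose the start succeeds and all levels $\tau\ge\tau_0$ are good. The remaining updates move each node value by at most $4\tau_0$ in total. Hence $\|\tilde\pi-\pi_0\|_*\le8\tau_0$, and $R\le C\tau_0$ by equivalence of norms on $\Pi$.

The minimum in (A.5) is at most $e^{-c\tau}+\eta_n^{c/2}\tau^{-1/2}$, and there are at most $C\log N$ levels. Summing over the levels $\tau\ge\tau_0$ bounds the failure probability on $\mathcal E_0$ by $Ce^{-c\tau_0}+C\eta_n^c$. ■

Put $\bar v=(1/h-1)^{1/2}$. Then $w$ vanishes unless $|v|\le\bar v$ and $|t|\le1$, and $\lambda^{1/d}/2\le\bar v\le\lambda$.

**Lemma A.4** *Let $e:[-1,1]^d\to\mathbb R$ satisfy $\|e\|_\nu\le R$, where $1\le R\le\bar v$. Then*

$$\mathcal B(e)=\int_{[-1,1]^d}\int_0^{e(t)}w(v,t)\,dv\,dt-e(0)$$

*satisfies $|\mathcal B(e)|\le Ch^\nu R^{k+1+2\nu+2d}$.*

**Proof of Lemma A.4** Let

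$$\phi(v,x)=(1+v^2)^{-d}K\big(x/(1+v^2)\big),\qquad F_x(t)=\int_0^{e(t)}\phi(v,x)\,dv .$$

The truncation in (4) is inactive for $|v|\le R$. Substituting $t=hx$ therefore turns the double integral into $\int_{|x|\le1+R^2}F_x(hx)\,dx$.

Each derivative of $\phi$ in $v$ is bounded uniformly in $(v,x)$, because $|x|\le1+v^2$ on its support. By the chain rule, the derivatives of order $k$ of $F_x$ have Hölder constant at most $CR^{k+1}$. Thus $F_x(hx)$ differs from its Taylor expansion of degree $k$ at $t=0$ by at most $CR^{k+1}|hx|^\nu$. Integrating this remainder gives the stated bound.

It remains to integrate the Taylor terms. The constant term gives $e(0)$, since $\int\phi(v,x)\,dx=1$ for every $v$. Every other term is a linear combination, with coefficients free of $x$, of functions $m(x)\,\partial_v^j\phi(e(0),x)$. Here $m$ is a monomial of degree between $1$ and $k$, and these functions vanish for $|x|>1+R^2$. The moment conditions on $K$ give $\int m(x)\phi(v,x)\,dx=0$ for all $v$. Differentiating this identity in $v$ shows that all these terms integrate to zero. ■

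**Proof of Theorem 1** Call a number *negligible* if its absolute value is at most $C\lambda^C\eta_n^c$. Call a random variable $X$ negligible if $P(\mathcal E_0,|X|>\varepsilon)\le\varepsilon$ for a negligible $\varepsilon>0$. We have $\eta_n\le\lambda^{-1/c_*}$ and $\lambda\ge2$. A sufficiently small $c_*$ therefore makes each of the finitely many negligible bounds below smaller than any prescribed constant times $\lambda^{-1-2\nu/d}$.

We use Le Cam's discretization device (see van der Vaart, 1998, Section 5.7). The node values of $\tilde\pi$ are integers. Hence $\mathcal E_0\cap\{R\le\bar v\}$ splits into at most $C\lambda^{\dim\Pi}$ events $\mathcal E$, on each of which $(b,\tilde\pi)$ is constant. Each of these events is determined by $\Lambda^1$.

Fix one such event, and define $w_i$, $\hat\mu$ and $e=\gamma_b-\tilde\pi$ using its constant values of $(b,\tilde\pi)$. All expectations below are unconditional.

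The change of variables to $(v,t)$ divides volumes by $b^{\nu+d}$. In the original coordinates, the set $A=\{|v|\le\bar v,\ |t|\le1\}$ has volume $a$ with $c/N\le a\le C\lambda/N$. It lies within distance $C\lambda b^{\nu'}$ of $(\gamma_0(s),s)$. So $A\subset\mathcal R$, and by convexity of $\mathcal R$,

$$|g-g(\gamma_0(s),s)|\le C\lambda\eta_n\quad\text{on }A .$$

Also $|w_i|\le C\lambda^2\mathbf 1_i(A)$. Let $n_2$ be the size of $\Lambda^2$, and put

$$\mu=n_2\|\delta_0\|^2b^{\nu+d}g(\gamma_0(s),s)\asymp1,\qquad S=\sum_{\Lambda^2}w_i\psi_i,\qquad \varsigma^2=n_2Var[w_i\psi_i].$$

*Mean and variance.* Since $w$ is even in $v$,

$$\int w(v,t)\big(\mathbf 1[v\le e(t)]-1/2\big)\,dv=\int_0^{e(t)}w(v,t)\,dv .$$

By (A.3), $ES-\mu e(0)-\mu\mathcal B(e)$ is therefore negligible. The quantity $n_2(E[w_i\psi_i])^2\le C\lambda^C/n$ is negligible too. So (A.3) gives

$$\varsigma^2\asymp\iint w^2=\lambda^2\int K^2\int_{-\bar v}^{\bar v}(1+v^2)^{-d}\,dv\asymp\lambda^2 .$$

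*Normal approximation.* Apply Lemma A.1(ii) to $X_i=w_i\psi_i/(C\lambda^2\|\delta_0\|)$, with $M=C\lambda^{3/2}$. Since $(na)^{-1}\le C\|\delta_0\|^2$, the variable $U=(S-ES)/\varsigma$ satisfies

$$\sup_z|P(\mathcal E,\ U\le z)-P(\mathcal E)\Phi(z)|\le C\lambda^C\eta_n^c. \tag{A.6}$$

*Estimated quantities.* By (A.4), $\sum w_i\hat\psi_i-S$ is negligible.

Next consider $\hat\mu$. On $\mathcal E_0$, replacing $\hat\delta$ by $\delta_0$ changes it by at most $C\zeta\|\delta_0\|^2\sum Z_i\mathbf 1_i(A)$, which has negligible mean. After this replacement, its mean differs negligibly from $\mu$, and its variance is at most $C\lambda\|\delta_0\|^2$ by Lemma A.1(i). Hence $\hat\mu-\mu$ is negligible.

Finally consider $\sum w_i^2\hat\psi_i^2$. On $\mathcal E_0$ we have $|\hat\psi_i^2-\psi_i^2|\le C\zeta\|\delta_0\|^2Z_i^2$, so replacing $\hat\psi_i$ by $\psi_i$ has a negligible effect. Split $\sum w_i^2\psi_i^2$ according to whether $Z_i>\|\delta_0\|^{-1/2}$. The terms with large $Z_i$ have total mean at most $C\lambda^5\|\delta_0\|^{\varphi/2}$. Each other term is at most $C\lambda^4\|\delta_0\|^{3/2}Z_i\mathbf 1_i(A)$, so their sum has variance at most $C\lambda^9\|\delta_0\|$ by Lemma A.1(i). Hence $\sum w_i^2\hat\psi_i^2-\varsigma^2$ is negligible.

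*Conclusion.* Let $T_n$ be the $t$-ratio. We have $\gamma_0(s)=b^\nu(\tilde\pi(0)+e(0))$ and $|e(0)|\le\lambda$. On $\mathcal E$, outside an event of negligible probability,

$$T_n=\frac{\sum w_i\hat\psi_i-\hat\mu e(0)}{(\sum w_i^2\hat\psi_i^2)^{1/2}}=\frac{U+\mu\mathcal B(e)/\varsigma+\varepsilon_1}{1+\varepsilon_2},$$

where $|\varepsilon_1|$ and $|\varepsilon_2|$ are bounded by a negligible number. On the same event, $\hat\sigma\asymp b^\nu\lambda\asymp\lambda\rho_n$.

For $|\varepsilon|\le1/2$ we have $\sup_z|\Phi((1+\varepsilon)z+x)-\Phi(z)|\le C(|\varepsilon|+|x|)$. Thus (A.6) gives

$$\sup_z|P(\mathcal E,\ T_n\le z)-P(\mathcal E)\Phi(z)|\le CP(\mathcal E)\,|\mathcal B(e)|/\lambda+C\lambda^C\eta_n^c .$$

Sum over the events $\mathcal E$ and apply Lemma A.4. The Kolmogorov distance is then at most

$$\frac{Ch^\nu}\lambda E\big[R^{k+1+2\nu+2d}\,\mathbf 1[\mathcal E_0,\ R\le\bar v]\big]+P(\mathcal E_0^c)+P(\mathcal E_0,\ R>\bar v)+C\lambda^C\eta_n^c .$$

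Integrating Lemma A.3 over $1\le x\le\bar v$ bounds the expectation by a constant plus a negligible number. By Lemmas A.2 and A.3, the two probabilities add up to at most $C\exp(-c\lambda^{1/d})$ plus a negligible number. Since $h^\nu/\lambda=\lambda^{-1-2\nu/d}$, the first assertion follows. The second follows because $\hat\sigma\asymp\lambda\rho_n$ outside the exceptional events just bounded. ■

**Proof of Theorem 2** Constants may now also depend on $z_0$ and $\gamma_*$. Put $b_*=N^{-1/(\nu+d)}\le1$, so that $\rho_n=b_*^\nu$ and $N\rho_nb_*^d=1$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $|t|\le1/2$ and zero for $|t|\ge1$. Put $\chi_\varrho(s')=\chi((s'-s)/\varrho)$. Then $\|\chi_\varrho\|_\nu\le C\varrho^{-\nu}$ for $\varrho\le1$.

*A chain of thresholds.* For a small constant $\varepsilon\in(0,1)$, choose a height $a$, an outer radius $\varrho_1$ and a window radius $W$ by

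$$(a,\varrho_1,W)=(\varepsilon\rho_n,\ b_*,\ b_*)\ \text{ in (a)},\qquad (a,\varrho_1,W)=(\varepsilon\lambda\rho_n,\ 1,\ b_n)\ \text{ in (b)}.$$

In both cases $a\le\varepsilon\varrho_1^\nu$, $a\le\lambda\rho_n$ and $NaW^d\le\varepsilon z_0$.

An inner radius $\varrho_2\le b_*/2$ will be chosen below. Put $m=\lceil a/(\varepsilon\varrho_2^\nu)\rceil$ and $\tau=a/m$, so that $\varepsilon\varrho_2^\nu/2\le\tau\le\varepsilon\varrho_2^\nu$. Define

$$\gamma^j=\gamma_*+j\tau\chi_{\varrho_1}\quad(0\le j\le m),\qquad \gamma^{j+}=\gamma^j+\tau\chi_{\varrho_2}\quad(0\le j<m).$$

For small $\varepsilon$ all these functions belong to $\mathcal G$. They satisfy

$$\gamma^j\le\gamma^{j+}\le\gamma^{j+1},\qquad \gamma^{j+}(s)=\gamma^{j+1}(s). \tag{A.7}$$

*Likelihood ratios.* Work under $P_{\gamma_*}$. For $\gamma$ in the chain, let

$$\ell(\gamma)=\prod_i\exp\big(x_i'\delta_0u_i-(x_i'\delta_0)^2/2\big),$$

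where the product is over those $i$ with $|s_i-s|\le W$ and $\gamma_*(s_i)<q_i\le\gamma(s_i)$. In both cases, $E_\gamma[X]=E[\ell(\gamma)X]$ for every bounded function $X$ of the procedure. Write $\ell_j=\ell(\gamma^j)$ and $\ell_j^+=\ell(\gamma^{j+})$.

The regions are nested, and given the design the factors are independent with mean one. Hence $1=\ell_0,\ell_0^+,\ell_1,\dots,\ell_m$ is a martingale. Moreover $E[\ell(\gamma)^2]=(1+p_\gamma)^n$, where $p_\gamma$ is the expectation of $e^{(x_i'\delta_0)^2}-1$ times the indicator of the region. Any part of the region contributes at most $C\|\delta_0\|^2$ times its volume to $p_\gamma$.

It follows that $(1+p_{\gamma^m})^n\le\exp(CNaW^d)\le17/16$ once $\varepsilon$ is small. We now fix $\varepsilon$. The maximal inequality gives

$$P\big(\min_j\ell_j<1/2\big)\le4(E\ell_m^2-1)\le1/4. \tag{A.8}$$

By the martingale property and the mean value theorem,

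$$E(\ell_j^+-\ell_j)^2=(1+p_{\gamma^{j+}})^n-(1+p_{\gamma^j})^n\le CN\tau\varrho_2^d .$$

The $L^1$ distance between two normal densities with identity covariance is at most the sum of the absolute differences of their means. Conditioning on the design therefore also gives $E|\ell_j^+-\ell_j|\le Cn\|\delta_0\|\tau\varrho_2^d$.

The sums $M_j=\sum_{l<j}(\ell_l^+-\ell_l)$ form a martingale. Doob's inequality and the triangle inequality, respectively, give the two bounds in

$$E\max_{j\le m}|M_j|\le C\min\Big\{\big(Na\varrho_2^d\big)^{1/2},\ Na\varrho_2^d/\|\delta_0\|\Big\}. \tag{A.9}$$

*Comparing the $t$-ratios.* Put $z_1=z_0+1$. Let $H_j$ be $(\gamma^j(s)-\check\gamma)/\check\sigma$, clipped to $[-z_1,z_1]$. Then $H_0\le\dots\le H_m$.

Under any two thresholds in $\mathcal G$, the laws of the $t$-ratio are within $2\Delta$ in Kolmogorov distance. Their clipped means therefore differ by at most $4z_1\Delta$. By (A.7),

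$$\begin{aligned}4z_1m\Delta&\ge\sum_{j<m}\big(E_{\gamma^{j+}}H_{j+1}-E_{\gamma^j}H_j\big)\\&=E\sum_{j<m}\ell_j(H_{j+1}-H_j)+E\sum_{j<m}(\ell_j^+-\ell_j)H_{j+1}.\end{aligned} \tag{A.10}$$

On the event in (6), $H_m-H_0\ge\min\{1,a/\check\sigma\}\ge a/(\lambda\rho_n)$. By (A.8), this event and $\{\min_j\ell_j\ge1/2\}$ occur together with probability at least $1/4$. All terms of the first sum are nonnegative, so its expectation is at least $a/(8\lambda\rho_n)$.

Summation by parts writes the second sum as $M_mH_m-\sum_{j<m}M_j(H_{j+1}-H_j)$. Since the $H_j$ are monotone and bounded by $z_1$, its absolute value is at most $3z_1\max_j|M_j|$.

For a small constant $\varepsilon'>0$, now choose

$$(\varrho_2/b_*)^d=\varepsilon'\max\{\lambda^{-2},\ \|\delta_0\|/\lambda\}\ \text{ in (a)},\qquad (\varrho_2/b_*)^d=\varepsilon'/\lambda\ \text{ in (b)}.$$

In (a), $Na\varrho_2^d=\varepsilon(\varrho_2/b_*)^d$ and $a/(\lambda\rho_n)=\varepsilon/\lambda$. In (b), $Na\varrho_2^d=\varepsilon\varepsilon'$ and $a/(\lambda\rho_n)=\varepsilon$. In both cases a small $\varepsilon'$ ensures $\varrho_2\le b_*/2$ and, by (A.9),

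$$3z_1E\max_j|M_j|\le a/(16\lambda\rho_n).$$

Then (A.10) yields

$$\Delta\ge\frac{\tau}{64z_1\lambda\rho_n}\ge\frac c\lambda\Big(\frac{\varrho_2}{b_*}\Big)^\nu ,$$

which proves both parts. ■

**Proof of Corollary 1** The lower bound in (a) is Theorem 2(a). For the upper bound, use (5) with $\lambda/C'$ in place of $\lambda$, where $C'\ge1$ is the constant of Theorem 1. Since $2\Phi(1)-1>1/2$, condition (6) holds once $\lambda$ exceeds a constant.

For (b), if $\sigma_n/\rho_n\to\infty$, apply Theorem 1 with $\lambda=\min\{\sigma_n/\rho_n,\eta_n^{-c_*}\}$. Conversely, suppose such procedures exist and $\sigma_n/\rho_n$ is bounded along a subsequence. Along it, the $t$-ratio and $\check\sigma/\rho_n$ are tight under $P_{\gamma_*}$. So (6) eventually holds with fixed $z_0$ and $\lambda$. Theorem 2(a) then bounds $\Delta$ away from zero, a contradiction. ■
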